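# Epistemic Logic of Know-Who with Linked Names

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the know-who modality of Epstein and Naumov when names are chains built from finitely many agent-specific basic names, as in "my manager's lawyer's assistant". The language has modalities "knows who", "knows", "for all agents", and "for all agents named $n$". The main result is that satisfiability is decidable and complete for the fast-growing class $\mathbf F_4$, which lies strictly above Tower. If each name has exactly one referent, then the problem is Tower-complete. Both lower bounds hold with two basic names. Both upper bounds extend to every reading of "knows who" given by a monadic second-order condition on the sets of names known to be answers.

## 1 Introduction

Agents in an open system seldom share a directory of all participants. They identify strangers through acquaintances, by following certificate chains, delegations, or forwarded requests. Epstein and Naumov (2021) proposed that an agent *knows who* has a property if there is a name that she knows to refer only to agents with this property. Their names depend on the agent who uses them, but have no internal structure. Agent-specific names, however, can be chained. This paper determines the complexity of reasoning about know-who when they are.

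### The Leaked Memo

Imagine that a confidential memo appears in a newspaper. The company's investigator has never met the culprit and would not recognize the culprit's face or signature. Nevertheless, she has established that the memo was leaked by *her manager's lawyer's assistant*. She can now find this person, so she knows who leaked the memo.

Her answer is assembled from three basic names, each interpreted by the agent reached so far. We call such names *linked*. Their length cannot be bounded in advance, because the memo could have passed through any number of hands. Thus, to say that the investigator does not know who leaked it is to exclude infinitely many names. These names are also interdependent. Facts about her manager's lawyer constrain both what she can know and what her manager can know.

The lawyer might have several assistants. Epstein and Naumov allow a name to have several referents and require all of them to have the property. Grove (1995) requires exactly one referent. For linked names, this choice determines the complexity of the logic. We prove the following for finite sets of basic names.

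- If names may have several referents, then satisfiability is decidable and $\mathbf F_4$-complete. In particular, it cannot be decided in time bounded by any fixed number of iterations of the tower function.
- If each name has exactly one referent, then satisfiability is Tower-complete.

The lower bounds use only two basic names and only modalities defined by Epstein and Naumov. The upper bounds hold for a much larger language, which includes multiple regular name spaces and the exhaustive reading of "knows who".

### Outline

Sections 2–4 define the models, the two languages, and the decision problem. Section 5 discusses earlier work. Section 6 proves the upper bounds, and Section 7 proves the matching lower bounds.

## 2 Linked Models

Let $\Sigma$ be a finite nonempty set of *basic names*. A name is a word in $\Sigma^*$. The empty word $\varepsilon$ is the name "me".

**Definition 1.** A *linked model* is a tuple $(S,A,P,\{\sim_a\}_{a\in A},\Sigma^*,I,\pi)$, where

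1. $S$ is a set of states and $A$ is a set of agents;
2. $P(a)\subseteq S$ is the set of states in which agent $a$ is present;
3. $\sim_a$ is an equivalence relation on $P(a)$;
4. $I$ assigns to each state $s$ and name $w$ a binary relation $\to^s_w$ on the agents present in $s$, such that
   - each agent present in $s$ has at least one $\to^s_w$-successor,
   - $\to^s_\varepsilon$ is the identity, and $\to^s_{uv}$ is $\to^s_u$ followed by $\to^s_v$;
5. $\pi(p)$ is a set of pairs $(a,s)$ with $s\in P(a)$, for each propositional variable $p$.

If $a\to^s_w b$, then $b$ is a *$w$-referent* of $a$ in $s$. The model is *singular* if there is always exactly one $w$-referent.

These are the Grove-Halpern models of Epstein and Naumov whose identification mechanism respects concatenation. The sets $S$ and $A$ may be infinite, and an agent need not be present in every state.

## 3 Syntax

Language $\Phi^@$ is the language with explicit names suggested by Epstein and Naumov:
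$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf A\varphi\mid @_n\varphi\mid\mathsf K\varphi\mid\mathsf W\varphi\qquad(n\in\Sigma).$$
For $w=n_1\dots n_k$, we write $@_w$ for $@_{n_1}\dots@_{n_k}$.

By *MSO* we mean monadic second-order logic over the tree $\Sigma^*$ with the successor functions $w\mapsto wn$. Language $\Phi^+$ adds to the above grammar the formulae
$$\mathsf W_\theta(\varphi_1,\dots,\varphi_k),$$
where $\theta(X_1,\dots,X_k)$ is any MSO formula whose free variables are among the set variables $X_1,\dots,X_k$. All modalities can be nested freely.

## 4 Semantics

**Definition 2.** For $s\in P(a)$, relation $(a,s)\Vdash\varphi$ is defined by the usual Boolean clauses and the following ones:

1. $(a,s)\Vdash p$ if $(a,s)\in\pi(p)$;
2. $(a,s)\Vdash\mathsf A\varphi$ if $(b,s)\Vdash\varphi$ for each agent $b$ present in $s$;
3. $(a,s)\Vdash @_n\varphi$ if $(b,s)\Vdash\varphi$ whenever $a\to^s_n b$;
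4. $(a,s)\Vdash\mathsf K\varphi$ if $\varepsilon\in\mathrm{Ans}_{a,s}(\varphi)$;
5. $(a,s)\Vdash\mathsf W\varphi$ if $\mathrm{Ans}_{a,s}(\varphi)\ne\varnothing$;
6. $(a,s)\Vdash\mathsf W_\theta(\varphi_1,\dots,\varphi_k)$ if $\theta(\mathrm{Ans}_{a,s}(\varphi_1),\dots,\mathrm{Ans}_{a,s}(\varphi_k))$ is true.

Here the *answer set* $\mathrm{Ans}_{a,s}(\varphi)$ consists of the names $w$ such that $(b,s')\Vdash\varphi$ whenever $s\sim_a s'$ and $a\to^{s'}_w b$.

Items 4 and 5 restate the original definitions of $\mathsf K$ and $\mathsf W$, and both are special cases of item 6. Other cases include the following, where $E$ is a regular set of names.

- Condition $X_1\cap E\neq\varnothing$ expresses knowing who within name space $E$.
- Condition $E\subseteq X_1\cup X_2$, applied to $(\varphi,\neg\varphi)$, expresses knowing exactly who in $E$ has property $\varphi$.
- Condition "some word in $X_2$ extends a word in $X_1$ by a chain of assistants" expresses knowing who gave an order and which of that person's subordinates carried it out.

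The *satisfiability problem* asks, given $\Sigma$ and $\varphi$, whether $(a,s)\Vdash\varphi$ for some agent and state of some linked model.

Let $\mathrm{tower}(0)=\mathrm{wow}(0)=1$ and
$$\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)},\qquad \mathrm{wow}(k+1)=\mathrm{tower}(\mathrm{wow}(k)).$$
We use the complexity classes of Schmitz (2016), in the form given by his Theorem 4.1. Class Tower, or $\mathbf F_3$, contains the problems decidable in time $\mathrm{tower}(p(n))$ for an elementary function $p$. Class $\mathbf F_4$ contains those decidable in time $\mathrm{wow}(p(n))$ for a function $p$ computable in time bounded by a fixed iterate of $\mathrm{tower}$. In each case, hardness refers to many-one reductions from the same class of functions as $p$.

## 5 Related Literature

Agent-specific names come from Grove and Halpern (1991) and Grove (1995). Epstein and Naumov (2021) axiomatize $\mathsf W$, $\mathsf K$, and $\mathsf A$ over unstructured names. They expect that logic to be decidable and leave explicit names and multiple name spaces for later work. Epstein, Naumov, and Tao (2023) compare de dicto and de re know-who. Bílková, Christoff, and Roy (2021) study group knowledge with names. To our knowledge, none of these works quantifies over chains of names.

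Quantifying into knowledge easily leads to undecidability. Wang (2017) proves this for his logic of "there is an $x$ such that it is known that" over S5 models. Artale et al. (2025) obtain elementary decision procedures for monodic fragments with non-rigid constants and closed descriptions. Linked names behave instead like terms built from non-rigid, many-valued functions, and $\mathsf W$ quantifies over all such terms.

Linked names with several referents are used in the security infrastructure SDSI. The logics of Abadi (1998) and of Halpern and van der Meyden (2001) describe how such names are resolved. They have no know-who modality.

The pattern "there is one word all of whose paths succeed" also appears in know-how. Areces et al. (2026) show that satisfiability for the basic logic of knowing how with linear plans is NP-complete. That language cannot mention individual actions. In temporal logic, the same pattern is known not to be definable by tree automata (Emerson 1987), and Chatterjee and Doyen (2016) study its model checking. This is why our upper bound does not follow directly from Rabin's theorem.

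Our proofs borrow several ideas. Lemma 1 glues states into a tree, as Epstein and Naumov do. Lemma 2 combines nested sets of bounded depth, familiar from Halpern and Vardi (1989), with a preference for the oldest automaton run, as in Safra (1988). The numerals in Section 7 are nested counters in the style of Stockmeyer (1974). The new ingredient there is Lemma 5, which compares counters of all levels at a fixed cost in modal depth.

## 6 Decidability

We first reduce satisfiability to conditions on single states. We then show that the number of referents of a name can be bounded independently of the length of the name. This lets us encode a whole state in the tree of names and apply the following result.

**Rabin's theorem** (Rabin 1969; see Thomas 1997). *Each MSO formula $\theta$ can be converted into an equivalent nondeterministic parity tree automaton, and the truth of MSO sentences is decidable. Both tasks take time at most $\mathrm{tower}$ of a polynomial in $|\theta|+|\Sigma|$.*

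### Charts and Profiles

For a finite set $T$, a *$T$-graph* is a nonempty set of nodes with labels $\ell(b)\in T$ and with relations $\to_n$, $n\in\Sigma$, under each of which every node has a successor. Relations $\to_w$ are obtained by composition. The *trace* of node $b$ is
$$\mathrm{tr}(b)=\{(w,\ell(c))\mid b\to_w c\}.$$
The *star* of $b$ is the part of its trace with $|w|\le1$.

Fix $\varphi_0\in\Phi^+$ and regard $\mathsf K$ and $\mathsf W$ as instances of $\mathsf W_\theta$. The *depth* of a formula is the nesting depth of these modalities. Let $D$ be the depth of $\varphi_0$, let $\Gamma_d$ be the set of its subformulae of depth at most $d$, and let $T_d$ be the powerset of $\Gamma_d$.

A $T_d$-graph is *coherent* if, for formulae in $\Gamma_d$, its labels respect the Boolean connectives and

- $@_n\psi\in\ell(b)$ iff $\psi$ belongs to the label of every $n$-successor of $b$;
- $\mathsf A\psi\in\ell(b)$ iff $\psi$ belongs to the label of every node.

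For $Y\subseteq\Sigma^*\times T_d$ and $\psi\in\Gamma_d$, let $Y[\psi]$ be the set of words $w$ such that $\psi\in t$ for all $(w,t)\in Y$. For $e\in\{d,d+1\}$, a label $t$ *$e$-agrees* with $Y$ if, for each $\mathsf W_\theta(\psi_1,\dots,\psi_k)\in\Gamma_e$, this formula belongs to $t$ iff $\theta(Y[\psi_1],\dots,Y[\psi_k])$ is true. We write $X{\restriction}d$ for $\{(w,t\cap\Gamma_d)\mid(w,t)\in X\}$.

**Definition 3.** Charts and profiles are defined by recursion on $d$.

1. A *$0$-chart* is a coherent $T_0$-graph.
2. A *$d$-profile* is a nonempty union $Y$ of traces of nodes of $d$-charts such that each $t$ with $(\varepsilon,t)\in Y$ $d$-agrees with $Y$.
3. A *$(d+1)$-chart* is a coherent $T_{d+1}$-graph in which each node $b$ has a $d$-profile $Y_b$ such that $\mathrm{tr}(b){\restriction}d\subseteq Y_b$ and $\ell(b)$ $(d+1)$-agrees with $Y_b$.

Informally, a chart describes a state, and a profile describes everything that an agent considers possible.

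**Lemma 1.** *Formula $\varphi_0$ is satisfiable iff it belongs to a label of a $D$-chart. The same holds for singular models if all graphs in Definition 3 are required to have unique successors.*

*Proof.* $(\Rightarrow)$ Given a model, let $G_d(s)$ be the graph of the agents present in $s$, each labeled with the formulae of $\Gamma_d$ true about her in $s$. This graph is coherent. Let $Y_d(a,s)$ be the union of the traces of $a$ in the graphs $G_d(s')$ with $s\sim_a s'$. Then
$$Y_d(a,s)[\psi]=\mathrm{Ans}_{a,s'}(\psi)$$
for all $\psi\in\Gamma_d$ and all such $s'$. Hence, if all graphs $G_d(s)$ are $d$-charts, then all sets $Y_d(a,s)$ are $d$-profiles, and they witness that all graphs $G_{d+1}(s)$ are $(d+1)$-charts. The statement follows by induction.

$(\Leftarrow)$ We build a model whose states are copies of charts. A copy of a $d$-chart has *rank* $d$. Start with the given $D$-chart, whose nodes become distinct agents.

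Suppose that agent $a$ first appears as node $b$ of a state of rank $d+1$. For each pair in $Y_b$, choose a $d$-chart with a node whose trace contains this pair and is included in $Y_b$. Add a copy of this chart as a new state, in which that node is agent $a$ and all other nodes are new agents. Repeat this for all agents that first appear in states of positive rank.

Let $\sim_a$ relate all states in which $a$ is present. Interpret basic names by the edges and variables by the labels. If successors are unique in all charts, then the model is singular.

We show by induction on $\psi$ that, in each state $s$ of rank $e$ with $\psi\in\Gamma_e$, formula $\psi$ is true about an agent $a$ iff it belongs to her label. Coherence handles the Boolean connectives, $@_n$, and $\mathsf A$.

Let $\psi=\mathsf W_\theta(\psi_1,\dots,\psi_k)$. Then $e\ge1$, so $a$ first appeared as a node $b$ of a state of some rank $d+1$, where $e\in\{d,d+1\}$. All formulae $\psi_i$ belong to $\Gamma_d$, and all states of $a$ have rank at least $d$. The union of her traces in these states, restricted to $d$, is exactly $Y_b$. Thus, $\mathrm{Ans}_{a,s}(\psi_i)=Y_b[\psi_i]$ by the induction hypothesis. It remains to note that her label in $s$ $e$-agrees with $Y_b$, by item 2 or 3 of Definition 3. ⊠

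### Bounding the Number of Referents

Identify subsets of $\Sigma^*\times T$ with trees $\lambda:\Sigma^*\to\mathcal P(T)$. Let $\mathcal A$ be a parity automaton on such trees, with a set $Q$ of control states and a designated control state $q_t$ for each $t\in T$. A $T$-graph is *safe* if the trace of each node $b$ is included in a tree accepted from $q_{\ell(b)}$.

A graph has *width $m$* if its nodes belong to $\Sigma^*\times\{1,\dots,m\}$ and each $n$-edge leads from a node $(u,i)$ to a node $(un,j)$. We say that node $(u,i)$ lies *over* $u$.

The difficulty in the next lemma is that each node imposes one infinite requirement on all its descendants at once. Merging two nodes exposes the descendants of one to the requirements of the ancestors of the other.

**Lemma 2.** *From $|Q|$ and $|T|$ one can compute $m\le\mathrm{tower}(O(|Q|+|T|))$ with the following property. For each safe graph $G$, node $e$ of $G$, and pair $(w,t)\in\mathrm{tr}(e)$, there is a safe graph $G'$ of width $m$ such that*

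1. *$G'$ has the same set of labels as $G$, and each star of $G'$ is a star of $G$;*
2. *some node $e'$ over $\varepsilon$ satisfies $(w,t)\in\mathrm{tr}(e')\subseteq\mathrm{tr}(e)$.*

*Proof.* A *plan* $\sigma=(\lambda,r)$ is a tree $\lambda$ with an accepting run $r$ on it, starting in any control state. The control state of the plan is $r(\varepsilon)$. Restricting $\lambda$ and $r$ to the subtree at letter $n$ gives a plan $\sigma^n$. Node $b$ *obeys* $\sigma$ if $\mathrm{tr}(b)\subseteq\lambda$. In this case, each $n$-successor of $b$ obeys $\sigma^n$. For each node $b$ of $G$, fix a plan $\sigma_b$ with control state $q_{\ell(b)}$ that $b$ obeys.

An *entry* is a plan together with a natural number, its *stamp*. A *list* is a sequence of entries with distinct control states, so it has length at most $|Q|$. For a sequence $L$ of entries, let $L^n$ be obtained by replacing each plan $\sigma$ with $\sigma^n$ and keeping the stamps. Let $\mathrm{red}(L)$ be obtained by deleting each entry whose control state occurs earlier in $L$.

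A *record* is a triple $(b,f,L)$, where $b$ is a node of $G$, $f\in\{0,1,2\}$ is a *color*, and $L$ is a list. We require that $b$ obeys all plans in $L$ and that one of them has control state $q_{\ell(b)}$. The label of the record is $\ell(b)$.

For each word $u$, we define a finite set $C_u$ of records and a map $\rho_u:C_u\to C_u$. The nodes of $G'$ over $u$ are the elements of $\rho_u(C_u)$.

*The sets $C_u$.* Fix a path in $G$ that spells $w$ and leads from $e$ to a node labeled $t$. Below, each newly inserted plan receives a stamp that has not been used before.

Set $C_\varepsilon$ consists of $(e,2,\sigma_e)$ and, for each label occurring in $G$, one record $(b,0,\sigma_b)$ with this label.

Set $C_{un}$ consists of the *$n$-children* of the records $(b,f,L)\in\rho_u(C_u)$, defined as follows. For each label occurring among the $n$-successors of $b$, choose one such successor $c$ and form the child
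$$(c,\ \min(f,1),\ \mathrm{red}(L^n\sigma_c)).$$
If $f=2$ and $un$ is a prefix of $w$, then also form the child $(c,2,\mathrm{red}(L^n\sigma_c))$, where $c$ is the next node on the fixed path. By induction on $u$, two entries that occur in $C_u$ and have the same stamp are equal.

*The maps $\rho_u$.* By a *prefix* we mean a prefix of the list of a record in $C_u$. Define the *shape* of a prefix $L$, starting from the longest prefixes, as the pair of sets
$$\{(\ell(b),f)\mid(b,f,L)\in C_u\},\qquad\{(\text{control state of }x,\ \text{shape of }Lx)\mid Lx\text{ is a prefix}\},$$
where $x$ ranges over entries.

We first define $\rho_u$ on prefixes so that it preserves shapes. It fixes the empty prefix. Let $\rho_u(Lx)=\rho_u(L)x'$, where $x'$ is the entry with the least stamp such that $x'$ has the control state of $x$ and $\rho_u(L)x'$ is a prefix with the shape of $Lx$. Such an entry exists because $L$ and $\rho_u(L)$ have the same shape.

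For the same reason, for each $(b,f,L)\in C_u$, set $C_u$ contains a record with label $\ell(b)$, color $f$, and list $\rho_u(L)$. Let $\rho_u(b,f,L)$ be such a record, chosen depending only on these three data.

The map has three properties.

(a) It preserves the labels and colors of records, the sequences of control states of prefixes, and the prefix order.

(b) The sequence of stamps of $\rho_u(L)$ is lexicographically at most that of $L$. This follows by induction on $L$. If $\rho_u(L)=L$, then $x$ is a candidate for $x'$. Otherwise, the inequality is already strict for $L$.

(c) Its image is bounded. Let $k_0=2^{3|T|}$ and $k_{i+1}=2^{3|T|+|Q|k_i}$. Prefixes of any given length have at most $k_{|Q|}$ shapes. Also, $\rho_u(L)$ is determined by the control states and shapes along $L$. Hence, the number of nodes over $u$ is at most
$$m=3|T|\,(|Q|k_{|Q|}+1)^{|Q|}.$$

*The graph $G'$.* Draw an $n$-edge from a node $z$ over $u$ to $\rho_{un}(y)$ for each $n$-child $y$ of $z$. By (a), node $(b,f,L)$ has the same star as $b$, and all labels of $G$ occur over $\varepsilon$. This proves item 1.

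Set $C_u$ has exactly one record of color 2 if $u$ is a prefix of $w$, and none otherwise. These records are fixed by the maps $\rho_u$, so they form a path in $G'$. Let $e'$ be its first node. Then $(w,t)\in\mathrm{tr}(e')$. All nodes reachable from $e'$ have positive color. By induction on $u$, each record $(b,f,L)\in C_u$ of positive color satisfies $e\to_u b$. Thus, $\mathrm{tr}(e')\subseteq\mathrm{tr}(e)$. This proves item 2.

*Safety.* Let $z$ be a node over $u$. For each word $v$, we define a nonempty list $L_v$ that is a prefix of the list of *every* $v$-successor of $z$. Denote its last plan by $\tau_v$.

Let $L_\varepsilon$ be the prefix of the list of $z$ that ends in control state $q_{\ell(z)}$. Given $L_v$, let $L'$ be the prefix of $\mathrm{red}(L_v^n)$ that ends in the control state of $\tau_v^n$. Operation $\mathrm{red}$ preserves the prefix order. Thus, $L'$ is a prefix of the list of each $n$-child of each $v$-successor of $z$. Let $L_{vn}=\rho_{uvn}(L')$. It has the required property by (a).

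Let $\lambda(v)$ be the root label of the tree of $\tau_v$, and let $r(v)$ be the control state of $\tau_v$. Since $r(vn)$ is the control state of $\tau_v^n$, function $r$ is a run on $\lambda$ from $q_{\ell(z)}$. For each $v$-successor $(b,f,L)$ of $z$, node $b$ obeys $\tau_v$, so $\ell(b)\in\lambda(v)$. Hence, $\mathrm{tr}(z)\subseteq\lambda$.

Finally, consider an infinite branch of $\Sigma^*$. The length of $L_v$ never increases along it, so the length is eventually constant. From then on, $L'=L_v^n$, and by (b) the sequence of stamps never increases lexicographically. Thus, the stamps are eventually constant too. After that point, $\tau_{vn}=\tau_v^n$ along the branch. Therefore, $r$ eventually follows a branch of a single accepting run, and so it satisfies the parity condition. ⊠

### The Decision Procedure

**Lemma 3.** *For each $d\le D$, one can compute an MSO formula that defines the $d$-profiles.*

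*Proof.* We use induction on $d$. For $d=0$, let $\mathcal A$ accept all trees. For $d>0$, let $\mathcal A$ accept from $q_t$ the sets $X\subseteq\Sigma^*\times T_d$ for which there is a $(d-1)$-profile $Y$ such that $X{\restriction}(d-1)\subseteq Y$ and $t$ $d$-agrees with $Y$. This automaton can be computed by the induction hypothesis and Rabin's theorem. The $d$-charts are exactly the coherent safe $T_d$-graphs.

Take $m$ from Lemma 2. By item 1 of that lemma, $G'$ is coherent whenever $G$ is. Thus, a set $Y$ is a union of traces of nodes of $d$-charts iff

$(*)$ for each $(w,t)\in Y$, some $d$-chart of width $m$ has a node over $\varepsilon$ whose trace contains $(w,t)$ and is included in $Y$.

A graph of width $m$ is encoded by the sets $\{u\mid(u,i)\text{ is a node labeled }t\}$ and $\{u\mid(u,i)\to_n(un,j)\}$. A set of its nodes is encoded by $m$ sets of words. Hence, MSO can express coherence and reachability, and it can define the traces of nodes over $\varepsilon$.

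MSO can also express safety at a node $(u,i)$ labeled $t$. It says that there are a labeling $\lambda$ of the subtree $u\Sigma^*$ and an accepting run on it from $q_t$ such that each node $(u',j)$ reachable from $(u,i)$ has its label in $\lambda(u')$. Therefore, $(*)$ is expressible in MSO. So are nonemptiness and agreement. ⊠

**Theorem 1.** *Satisfiability for $\Phi^+$ belongs to $\mathbf F_4$ over linked models and to Tower over singular linked models.*

*Proof.* By Lemmas 1 and 2, formula $\varphi_0$ is satisfiable iff it belongs to a label of a $D$-chart of width $m$, where $m$ is computed in the last round of Lemma 3. This statement is an MSO sentence.

Let $n$ be the size of the input. Each round, as well as the final decision, takes time bounded by a fixed iterate of $\mathrm{tower}$ applied to $n$ plus the size of the previous formula. There are at most $n+1$ rounds. Hence, the total time is $\mathrm{wow}(O(n))$.

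For singular models, Lemma 2 is not needed. Take the distinguished node and one node for each label, and unfold each of them into a copy of $\Sigma^*$. This gives a chart of width $|T_d|+1$ in which each node has the trace of its original. Automata are not needed either. To express item 3 of Definition 3 at a node over $u$, relativize the previous profile formula and the conditions $\theta$ to the subtree $u\Sigma^*$. Each round multiplies the length of the formula by $2^{O(n)}$. The final sentence has length $2^{O(n^2)}$, and Rabin's theorem is applied only once. ⊠

## 7 Hardness

The usual way to force a tower of height $M$ is to repeat an exponential construction $M$ times. We show that, when names have several referents, a fixed number of modalities can perform all $M$ repetitions, provided that the logic can already count to $M$. Iterating this step produces the function $\mathrm{wow}$.

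We describe the construction in terms of auxiliary machines. In this section, $\Sigma$ is an alphabet whose size is a power of two and which contains all the letters introduced below. It is eventually encoded by two basic names.

### Machines

A word $w$ has positions $0,\dots,|w|$. Position $x<|w|$ carries the $(x+1)$-st letter.

**Definition 4.** A *machine* $R$ has finitely many *flags*, an initial condition, and a rule $f\Rightarrow\xi_f$ for each flag $f$. Conditions are given by the grammar
$$\xi:=\top\mid\bot\mid f\mid\neg f\mid n\mid\neg n\mid\mathit{goal}\mid\neg\mathit{goal}\mid\xi\wedge\xi\mid\xi\vee\xi\mid\Box\xi\mid\Diamond\xi\mid\langle R'\rangle\xi,$$
where $n\in\Sigma$ and $R'$ is a previously defined machine.

For positions $x\le y$ of $w$, consider a tree whose nodes carry sets of flags. Its root is at position $x$, the children of a node at $z$ are at $z+1$, and all leaves are at $|w|$. At a node at position $z$,

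- $f$ holds if the node carries $f$, $n$ holds if $z$ carries $n$, and $\mathit{goal}$ holds if $z=y$;
- $\Box\xi$ holds if all children satisfy $\xi$, and $\Diamond\xi$ holds if some child does;
- the *call* $\langle R'\rangle\xi$ holds if there is $z'$ such that $R'(z,z')$ and all descendants of the node at position $z'$ satisfy $\xi$. A node counts as its own descendant.

The tree is a *run* if its root satisfies the initial condition and each node carrying $f$ satisfies $\xi_f$. We write $R(x,y)$ if a run exists.

Statement $R(x,y)$ does not depend on the part of $w$ before $x$. A machine is *linear* if neither it nor any machine that it calls, directly or indirectly, uses $\Diamond$. Each branch of a run of a linear machine is itself a run.

We use two abbreviations, each standing for a fresh flag $f$.

- $\mathrm G\xi$ has rule $f\Rightarrow\xi\wedge\Box f$. It requires $\xi$ from here on.
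- $\mathrm B\xi$ has rule $f\Rightarrow\mathit{goal}\vee(\xi\wedge\Box f)$. It requires $\xi$ from here up to, but not including, the goal.

Initial conditions $\langle R\rangle\mathit{goal}\wedge\langle R'\rangle\mathit{goal}$, $\ \langle R\rangle\langle R'\rangle\mathit{goal}$, and $\mathit{goal}$ define the intersection $R\cap R'$, the composition $R;R'$, and the identity $\mathit{Id}$. Flags can also simulate a finite automaton. Thus, linear machines can test regular properties of the factor between $x$ and $y$ and of the rest of the word.

**Lemma 4.** *From a machine $R$ one can compute, in elementary time, a formula of $\Phi^@$ with two basic names that is satisfiable iff $R(0,0)$ holds in some word. If $R$ is linear and the formula is satisfiable, then it has a singular model.*

*Proof.* We first use all of $\Sigma$ as basic names. Duplicate machines so that each occurrence of a call has its own copy of the called machine. The copies then form a tree. Each copy $R$ gets its own variables: its flags and $h_R,e_R,\hat e_R,g_R,\hat g_R$. Informally, $h_R$ marks a state that holds a run of $R$, $e_R$ marks the end of the word, and $g_R$ marks the goal.

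Let $\mathrm{One}(p)$ be the conjunction, over all distinct $n,n'\in\Sigma$, of
$$p\to\hat p,\qquad(p\vee\neg\hat p)\to @_n\neg\hat p,\qquad @_n\neg\hat p\vee @_{n'}\neg\hat p.$$

**Claim.** *If $(a,s)\Vdash\mathsf A\,\mathrm{One}(p)\wedge @_wp$, then a $u$-referent of $a$ in $s$ satisfies $\hat p$ iff $u$ is a prefix of $w$, and satisfies $p$ iff $u=w$.*

*Proof of Claim.* Formula $\neg\hat p$ is inherited by successors, and referents always exist. Hence, all referents of prefixes of $w$ satisfy $\hat p$. If $un$ is a prefix of $w$, then each $u$-referent has an $n$-successor satisfying $\hat p$. Thus, it does not satisfy $p$, and its successors under other letters satisfy $\neg\hat p$. All successors of $w$-referents satisfy $\neg\hat p$ as well. The remaining words are covered by inheritance. ⊠

Translate each condition $\xi$ of $R$ into a formula $\xi^*$. The translation keeps flags and Boolean connectives, and
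$$\mathit{goal}^*=g_R,\qquad n^*=@_n\hat e_R,$$
$$(\Box\xi)^*=\bigwedge_n@_n(\hat e_R\to\xi^*),\qquad(\Diamond\xi)^*=\bigvee_n\neg @_n\neg(\hat e_R\wedge\xi^*),$$
$$\begin{aligned}(\langle R'\rangle\xi)^*={}&\neg\mathsf K\neg\alpha_{R'}\ \wedge\ \mathsf W\big((h_R\to e_R)\wedge(h_{R'}\to e_{R'})\big)\\&\wedge\ \mathsf W\big((h_R\to\hat e_R\wedge\xi^*)\wedge(h_{R'}\to g_{R'})\big).\end{aligned}$$
Here, for a machine $R$ with initial condition $\iota$,
$$\alpha_R=\iota^*\wedge\mathsf A\Big(h_R\wedge\mathrm{One}(e_R)\wedge\mathrm{One}(g_R)\wedge\bigwedge_f(\hat e_R\wedge f\to\xi_f^*)\Big).$$
The required formula is $\alpha_R\wedge g_R\wedge\mathsf W(h_R\to e_R)$.

*From a model to a run.* We show by induction on the tree of copies that, if $(a,s)\Vdash\alpha_R\wedge @_we_R\wedge @_vg_R$ and $v$ is a prefix of $w$, then $R(0,|v|)$ holds in $w$.

Take the tree of all paths from $a$ in state $s$ that spell prefixes of $w$. Give each path the flags of its last agent. It suffices to show, by induction on $\xi$, that a path satisfies $\xi$ whenever its last agent satisfies $\xi^*$. The Claim handles all cases except calls.

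Let $w=uw'$, and let a $u$-referent $b$ of $a$ satisfy $(\langle R'\rangle\xi)^*$. Then $(b,s')\Vdash\alpha_{R'}$ for some state $s'\sim_b s$. By the Claim applied in $s$, the witness of the first $\mathsf W$ is $w'$, and the witness of the second is a prefix $v'$ of $w'$ such that $(b,s)\Vdash @_{v'}\xi^*$. The same two names work in $s'$, so $(b,s')\Vdash @_{w'}e_{R'}\wedge @_{v'}g_{R'}$. Hence, $R'(|u|,|uv'|)$ holds in $w$ by the outer induction hypothesis, and the call holds by the inner one.

*From a run to a model.* Turn a run of $R$ into a state whose agents are the nodes of the run and one additional *sink*. The $n$-referents of a node are its children if its position carries $n$. In all other cases, including that of the sink itself, the only $n$-referent is the sink.

Make $h_R$ true about all agents of this state, $\hat e_R$ about all nodes, $e_R$ about the leaves, $\hat g_R$ about the nodes up to the goal position, and $g_R$ about the nodes at that position. Interpret the flags as in the run. Variables of other copies are false.

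For each node $b$ and each occurrence of a call $\langle R'\rangle\xi$ that $b$ satisfies, choose a witnessing position and a corresponding run of $R'$. Recursively turn this run into a state whose root is agent $b$ and whose other agents are new. Let each agent be unable to distinguish the states in which she is present.

Since the copies form a tree, an agent is present in at most one state for each copy. Thus, only the two intended states constrain the two $\mathsf W$-formulae of a call. The rest of the word witnesses the first of them, and the factor up to the chosen position witnesses the second. By the same two inductions, each node that satisfies $\xi$ satisfies $\xi^*$, and the root satisfies the required formula. If $R$ is linear, choose all runs to be single branches. The model is then singular.

*Two basic names.* Let $|\Sigma|=2^k$. Encode the letters by the binary words of length $k$ and replace each $@_n$ accordingly. Give each copy $R$ variables $c_0,\dots,c_{k-1}$. Add to $\alpha_R$ that $c_0$ holds and that, for all agents, exactly one $c_i$ holds, $c_i$ implies $c_{(i+1)\bmod k}$ at all successors, and $e_R\vee g_R$ implies $c_0$. Restrict the old conjuncts under $\mathsf A$, except $h_R$, to agents satisfying $c_0$.

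Each witness of a $\mathsf W$-formula used above now has length divisible by $k$, so it encodes a word. Thus, the first argument applies to the agents satisfying $c_0$. In the second argument, insert below each agent a binary tree of new intermediate agents that reads the code of a letter. ⊠

### Counters

**Definition 5.** A *counter of size $M$* consists of an alphabet $\Delta\subseteq\Sigma$ with two letters $\triangleright,\triangleleft$, distinct *numerals*
$$\nu(0),\dots,\nu(M-1)\in\triangleright(\Delta\setminus\{\triangleright,\triangleleft\})^*\triangleleft,$$
and six machines $\mathit{Eq},\mathit{Less},\mathit{Inc},\mathit{Dec},\mathit{Min},\mathit{Max}$. In any word over $\Sigma$, these machines hold of $x\le y$ iff numerals $\nu(i)$ and $\nu(j)$ begin at $x$ and $y$ and, respectively,
$$i=j,\quad i<j,\quad i+1=j,\quad i=j+1,\quad i=j=0,\quad i=j=M-1.$$

The *trivial counter* has numerals $\triangleright d_i\triangleleft$ for $M$ distinct letters $d_i$. Its machines test regular properties, so they can be chosen linear and of size polynomial in $|\Sigma|$.

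Fix a counter of size $M\ge2$ and three new letters $[_0$, $[_1$, and $]$. A *token* of level $j$ is the numeral $\nu(j)$ followed by one of these letters. It is *opening* or *closing* according to this letter. For $j<M$, a bit $b$, and a value $v<\mathrm{tower}(j)$, define the *item* $J_j(b,v)$ of level $j$ by
$$J_0(b,0)=\nu(0)\,[_b\ \ \nu(0)\,],$$
$$J_{j+1}(b,v)=\nu(j+1)\,[_b\ \ J_j(v_0,0)\,J_j(v_1,1)\cdots J_j(v_{N-1},N-1)\ \ \nu(j+1)\,].$$
Here $N=\mathrm{tower}(j)$, and $v_0,\dots,v_{N-1}$ are the binary digits of $v$, least significant first. We call the displayed items of level $j$ the *parts* of $J_{j+1}(b,v)$. Thus, the part with value $i$ carries the $i$-th digit. An item of level 0 has no parts and no digits.

Let $\mathit{End}(x,y)$ say that the factor between $x$ and $y$ belongs to $\triangleright(\Delta\setminus\{\triangleright,\triangleleft\})^*\triangleleft$. It leads from the beginning of a token to its last letter. Write $\mathit{kind}(c)$ for $\langle\mathit{End}\rangle c$. Let $\mathit{Match}$ be the machine with initial condition
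$$\neg\mathit{goal}\wedge\langle\mathit{Eq}\rangle\mathit{goal}\wedge\Box\,\mathrm B(\neg{\triangleright}\vee\langle\mathit{Less}\rangle\mathit{goal}).$$
It leads to a later equal numeral such that all numerals in between are smaller. From the beginning of an item, it leads to the closing token of this item and nowhere else.

Fix a deterministic finite automaton over pairs of bits, with transition function $\delta$, that has a control state $q_\rho$ for each of the six relations $\rho$ of Definition 5. From $q_\rho$, it accepts the digit pairs of two numbers, least significant first, iff the numbers are in relation $\rho$. For $\mathit{Max}$, this means that all digits are 1. The empty sequence represents the pair $(0,0)$.

### Comparing Items

**Lemma 5.** *For each of the six relations $\rho$, there is a machine $\mathit{Cmp}_\rho$ of bounded size, calling only $\mathit{End}$, $\mathit{Match}$, and $\mathit{Eq}$, with the following property. If items of the same level with values $v$ and $v'$ begin at positions $x\le y$, then $\mathit{Cmp}_\rho(x,y)$ iff $v$ and $v'$ are in relation $\rho$.*

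*Proof.* The machine has a flag $\mathit{pin}$ with rule $\mathit{pin}\Rightarrow\top$ and a flag $\mathit{walk}_q$ for each control state $q$. Let
$$\mathit{mark}=\mathit{pin}\wedge\langle\mathit{Match}\rangle\mathrm G\neg\mathit{pin},$$
$$\mathit{copy}(b')=\langle\mathit{Eq}\rangle\big(\mathit{kind}([_{b'})\wedge\mathit{mark}\big)\wedge\langle\mathit{End}\rangle\mathit{walk}_{q_{\mathit{Eq}}}.$$
The initial condition is
$$\mathrm G(\neg\mathit{goal}\vee\mathit{mark})\wedge\langle\mathit{End}\rangle\mathit{walk}_{q_\rho},$$
and the remaining rules are
$$\mathit{walk}_q\Rightarrow\mathit{stop}_q\vee\bigvee_{b,b'}\Big(\Diamond\big(\mathit{kind}([_b)\wedge\mathit{copy}(b')\big)\wedge\Diamond\langle\mathit{Match}\rangle\langle\mathit{End}\rangle\mathit{walk}_{\delta(q,b,b')}\Big).$$
Here $\mathit{stop}_q$ is $\Diamond\mathit{kind}(\,]\,)$ if $q$ is accepting and $\bot$ otherwise.

Informally, the machine walks through the parts of the first item and guesses the digits of the second. Each guess is checked recursively on a branch of its own. Condition $\mathit{mark}$ forces all intervals marked on a branch to overlap. As a result, the single flag $\mathit{pin}$ stores the entire recursion stack.

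$(\Rightarrow)$ We prove the following by induction on $j$.

**Claim.** *Let items of level $j$ with values $v,v'$ begin at $x\le y$. Suppose that a node $\kappa$ of a run is at position $x$ and satisfies $\langle\mathit{End}\rangle\mathit{walk}_q$, and that all its descendants at $y$ satisfy $\mathit{mark}$. Then the automaton accepts the digit pairs of $v,v'$ from $q$.*

*Proof of Claim.* Start from a descendant of $\kappa$ at the last letter of the opening token. Apply the rule repeatedly, each time continuing through the second $\Diamond$.

In front of the part with value $i$, condition $\mathit{stop}$ fails. Hence, we obtain bits $b_i,b_i'$ and a descendant $\kappa_i$ of $\kappa$, at the beginning of this part, that satisfies $\mathit{kind}([_{b_i})\wedge\mathit{copy}(b_i')$. In particular, $b_i=v_i$. In front of the closing token, only $\mathit{stop}$ can hold. Thus, the automaton accepts the sequence of pairs $(b_i,b'_i)$ from $q$. If $j=0$, then this sequence is empty and we are done. Otherwise, it remains to show that $b_i'=v_i'$.

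Condition $\mathit{copy}(b_i')$ gives a position $z$ at which an opening token of level $j-1$ with bit $b_i'$ begins, such that all descendants of $\kappa_i$ at $z$ satisfy $\mathit{mark}$. Take any branch through $\kappa_i$. Its nodes at $y$ and at $z$ both satisfy $\mathit{mark}$. Hence, there are positions $\bar y$ and $\bar z$ with $\mathit{Match}(y,\bar y)$ and $\mathit{Match}(z,\bar z)$ from which on $\mathit{pin}$ is false on this branch. Since $\mathit{pin}$ is true at $y$ and at $z$, we have $z<\bar y$ and $y<\bar z$.

All numerals beginning in the interval $[z,\bar z]$ are at most $j-1$, while $\nu(j)$ begins at $y$. Therefore, $y<z<\bar y$. Thus, $z$ is the beginning of a part of the item at $y$. By the induction hypothesis applied to $\kappa_i$ and $q_{\mathit{Eq}}$, this part has value $i$. So $b_i'=v_i'$. ⊠

The initial condition allows us to apply the Claim to the root.

$(\Leftarrow)$ Build a run that always guesses the true digits. A node with a $\mathit{walk}$ flag in front of an opening token gets two children, one for each $\Diamond$. All other nodes before the end of the word get one child. There is no branching between a call that asks for a $\mathit{walk}$ flag and the target of this call, so the call places the flag on a single node.

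On all branches, mark the item at $y$. That is, put $\mathit{pin}$ at its beginning and the flag of $\mathrm G\neg\mathit{pin}$ from its closing token on. For the first child created at the part with value $i$, choose as the target of $\mathit{Eq}$ the part with value $i$ of the item currently being compared with. This target is not earlier than the child, because two items of the same level either coincide or are disjoint. Mark the target on all branches through this child, and compare the two parts recursively.

On each branch, the marked items form a nested chain. Hence, all their beginnings precede all their closing tokens, and each condition $\mathrm G\neg\mathit{pin}$ is satisfied. Each walk ends in an accepting control state, so the tree is a run. ⊠

**Lemma 6.** *A counter of size $M\ge2$ can be extended to a counter of size $\mathrm{tower}(M-1)$ by adding five letters and a bounded number of machines, each of size polynomial in $|\Sigma|$. If the given machines are linear, then the same can be done by adding $O(M)$ linear machines of such size.*

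*Proof.* The new numerals are $\nu'(v)=\triangleright'J_{M-1}(0,v)\triangleleft'$. Let $\mathit{Next}$ be $\mathit{End}$ followed by one bracket letter, and let $\mathit{Sib}=\mathit{Match};\mathit{Next}$. Machine $\mathit{Valid}(x,y)$ checks the following.

1. $\mathit{Max}(x,y)$ and $\mathit{Match}(x,y)$ hold. The token at $x$ is opening with bit 0. The token at $y$ is closing and is followed by $\triangleleft'$.
2. Each position $z\in[x,y)$ carrying $\triangleright$ begins a token that is immediately followed by another token, at a position $z'$. If the two tokens are opening–opening, opening–closing, closing–opening, or closing–closing, then $\mathit{Dec}$, $\mathit{Min}$, $\mathit{Eq}$, or $\mathit{Inc}$, respectively, holds of $(z,z')$.
3. In the opening–opening case, $\mathit{Cmp}_{\mathit{Min}}(z',z')$ holds.
4. For each opening token at $z\in(x,y)$, relation $\mathit{Sib}$ leads to a token at a position $z''$. If this token is opening, then $\mathit{Cmp}_{\mathit{Inc}}(z,z'')$. Otherwise, $\mathit{Cmp}_{\mathit{Max}}(z,z)$.

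Quantification over $z$ is expressed by $\mathrm B$. The requirements at $z$ are positive combinations of letter tests, $\mathit{kind}$ tests, and calls to machines such as $\mathit{Next}\cap\mathit{Dec}$, $\ \mathit{Sib}\cap\mathit{Cmp}_{\mathit{Inc}}$, and $\mathit{Id}\cap\mathit{Cmp}_{\mathit{Max}}$.

By condition 2, the word from $x$ through the token at $y$ is a sequence of tokens. By conditions 1 and 2, the bracket depth is $M-1-j$ just before an opening token of level $j$ and just after a closing token of level $j$. By condition 1, only the first and the last token have level $M-1$. Thus, the sequence is well bracketed. The pairs directly inside a pair of level $j$ have level $j-1$, and the empty pairs are exactly those of level 0. In particular, $\mathit{Match}$ connects corresponding brackets.

We show by induction on $j$ that each pair of level $j$, with its contents, is an item. This is clear for $j=0$. If it holds for $j$, then Lemma 5 applies to the pairs directly inside a pair of level $j+1$. By conditions 3 and 4, their values are $0,1,\dots,\mathrm{tower}(j)-1$ in this order. So the pair of level $j+1$ is an item too. Conversely, each word $J_{M-1}(0,v)\triangleleft'$ satisfies all four conditions.

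Therefore, condition $\beta=\triangleright'\wedge\Box\langle\mathit{Valid}\rangle\top$ says that a new numeral begins at the current position. The new machine for relation $\rho$ has a flag $f$ with rule $f\Rightarrow\top$ and initial condition
$$\beta\wedge\mathrm G(\neg\mathit{goal}\vee\beta)\wedge\Box\langle\mathit{Cmp}_\rho\rangle f\wedge\mathrm G(\mathit{goal}\vee\Box\neg f).$$
The last two conjuncts express $\mathit{Cmp}_\rho(x+1,y+1)$. This proves the first statement.

Among the added machines, only $\mathit{Cmp}_\rho$ contains $\Diamond$. For the second statement, replace it with $\mathit{Cmp}^{M-1}_\rho$, defined as follows. Machine $\mathit{Cmp}^{-1}_\rho$ has initial condition $\bot$. For $j\ge0$, machine $\mathit{Cmp}^j_\rho$ has a flag $\mathit{in}$ with rule $\mathit{in}\Rightarrow\top$, initial condition
$$\mathrm B\neg\mathit{in}\wedge\mathrm G(\neg\mathit{goal}\vee\langle\mathit{Match}\rangle\mathrm G\neg\mathit{in})\wedge\langle\mathit{End}\rangle\mathit{walk}_{q_\rho},$$
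and rules
$$\begin{aligned}\mathit{walk}_q\Rightarrow\Box\Big(\mathit{stop}'_q\vee\bigvee_{b,b'}\big(&\mathit{kind}([_b)\wedge\langle\mathit{Eq}\cap\mathit{Cmp}^{j-1}_{\mathit{Eq}}\rangle(\mathit{kind}([_{b'})\wedge\mathit{in})\\&\wedge\langle\mathit{Match}\rangle\langle\mathit{End}\rangle\mathit{walk}_{\delta(q,b,b')}\big)\Big).\end{aligned}$$
Here $\mathit{stop}'_q$ is $\mathit{kind}(\,]\,)$ if $q$ is accepting and $\bot$ otherwise.

These machines are linear. By induction on $j$, machine $\mathit{Cmp}^j_\rho$ is correct on items of level at most $j$. Indeed, flag $\mathit{in}$ can hold only between the beginning of the item at the goal and its closing token. Thus, each guessed digit is read from a part of this item, and that part has the right value by the induction hypothesis. Conversely, a run is obtained by putting $\mathit{in}$ on this whole interval and guessing the true digits. ⊠

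### The Reduction

**Theorem 2.** *With two basic names, satisfiability for $\Phi^@$ is $\mathbf F_4$-hard over linked models and Tower-hard over singular linked models.*

*Proof.* Consider a deterministic Turing machine with one semi-infinite tape and an input of length $n$. Suppose that we have a counter whose size $M$ exceeds both $n+1$ and the space used on this input. Encode a configuration by the row
$$\nu(0)\gamma_0\ \nu(1)\gamma_1\cdots\nu(M-1)\gamma_{M-1}\ \#.$$
Here $\gamma_i$ is a new letter that records the contents of cells $i-1$, $i$, and $i+1$, including the head and its control state. It determines the content of cell $i$ in the next configuration.

A machine $R$ checks that a word encodes an accepting computation, as follows.

- Regular tests check the general format, the agreement of neighboring letters $\gamma_i$, the tape boundaries, and that the first row is initial and the last row is accepting.
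- Calls to $\mathit{Min}$, $\mathit{Inc}$, and $\mathit{Max}$, intersected with regular relations, check the numbering in each row.
- From each numeral outside the last row, $R$ calls $\mathit{Eq}$ intersected with "exactly one $\#$ lies in between". It checks that the cell reached has the prescribed content.

Then $R(0,0)$ holds in some word iff the input is accepted. Machine $R$ is linear if the machines of the counter are. By Lemma 4, it remains to construct a large enough counter.

For a problem decided in time $\mathrm{tower}(p(n))$, take the trivial counter of size $p(n)+n+3$ and apply the second statement of Lemma 6 once. This gives a linear counter of size $\mathrm{tower}(p(n)+n+2)$. The reduction is elementary.

For a problem decided in time $\mathrm{wow}(p(n))$, start with the trivial counter of size $M_0=4$ and iterate the first statement of Lemma 6. The sizes satisfy $M_{k+1}=\mathrm{tower}(M_k-1)>M_k$. Hence, $M_{k+2}\ge\mathrm{tower}(M_k)$, and so $M_{2k}\ge\mathrm{wow}(k)$. Thus, $2(p(n)+n+2)$ iterations suffice. Each iteration adds a bounded number of letters and machines. Therefore, once $p(n)$ is computed, the reduction takes time elementary in $p(n)+n$. ⊠

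Theorems 1 and 2 together give the main result.

**Theorem 3.** *For each of the languages $\Phi^@$ and $\Phi^+$, with a finite set of basic names given in the input, satisfiability is $\mathbf F_4$-complete over linked models and Tower-complete over singular linked models. The same holds for a fixed set of two basic names.*

## 8 Conclusion

We have shown that know-who remains decidable when agents can chain finitely many basic names. This holds even if all MSO conditions on answer sets are added as modalities. These additional readings do not change the complexity class, since the original modalities already attain it. The number of referents does change it: allowing "at least one" in place of "exactly one" raises the complexity from Tower to $\mathbf F_4$.

The results concern freely generated names and languages without equality or common knowledge. They leave open the exact complexity for a single basic name, satisfiability in finite models, and the axiomatization of the logic of linked models.
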